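# From $\log T$ to $T^{(m-1)/(2m)}$: The Worst-Case Cost of $m$ Inputs When Output Curvature Is Not Isotropic

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of NG+ shows that a linear layer with $m$ inputs and $n$ outputs can be learned with regret $O(m\log T)$, independent of $n$, when the loss is curved equally in all output directions. In this paper, we ask whether it suffices that the one-input problem has dimension-free logarithmic regret. It does not. We construct a family of bounded least-squares losses with regret $O(\log T)$ for one input and, for each fixed $m\ge2$, regret $\Omega(T^{(m-1)/(2m)})$ for $m$ inputs. The lower bound holds for every algorithm, on i.i.d. well-specified data, with at most $\sqrt{T\ln T}$ outputs. The exponent is optimal: for any class of losses defined by a family of bounded quadratic minorants, one-input regret $\rho\ge1$ implies $m$-input regret $O(\min\{\sqrt T,\rho(T/\rho)^{(m-1)/(2m)}\})$. For fixed even $n$ and large $T$, the construction has regret $\Theta(mn\log T)$ for all $m\ge2$, the same order as when the matrix shape is ignored.

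## 1 Introduction

Preconditioned methods for deep learning exploit the fact that the parameters of a layer form a matrix. K-FAC [3] and Shampoo [4] keep one factor for each side of it. NG+, proposed by Yang, Xu, Cui, Wen and Xu [1], keeps a single factor, the generalized Fisher information matrix (GFIM) $\sum_tG_tG_t^\top$.

This economy is reflected in the regret. The online Newton step [2], applied to a vectorized $m\times n$ parameter, has regret $O(mn\log T)$ on exp-concave losses. Under a matrix form of exp-concavity, the analysis in [1] gives $O(m\log T)$. The order $m\log T$ is already necessary for scalar regression [7], so the room for improvement lies in the assumption. For a layer $a\mapsto\Theta^\top a$, the assumption says that the loss is curved equally in every output direction. With one input, this is essentially strong convexity, which gives regret $O(\log T)$ in any dimension. The theorem of [1] thus says that $m$ inputs cost a factor of $m$, and that the outputs remain free. Many other losses also have dimension-free regret with one input, and one may hope that the same factor suffices for them.

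In this paper, we show that it does not, and we determine the worst case up to logarithmic factors. Write $R_m(T)$ for the minimax regret with $m$ inputs, with inputs and parameters in unit balls. We construct least-squares losses with $R_1(T)=O(\log T)$ and $R_2(T)=\Omega(T^{1/4})$. With $m=\lceil\ln T\rceil$ inputs, the regret reaches $\Omega(\sqrt{T/\log T})$, even though any two losses with different Hessians sum to a strongly convex function of the output, with an absolute constant. These examples use a number of outputs polynomial in $T$, which the bound $O(mn\log T)$ shows to be necessary.

We also prove a converse for all classes defined by bounded quadratic minorants (Assumption 1). Among such classes with $R_1(T)\le\rho$, where $\rho$ lies between a constant multiple of $\log T$ and $T$, the largest value of $R_m(T)$ is

$$\Gamma_m(\rho,T):=\min\Big\{\sqrt T,\ \rho\,(T/\rho)^{\frac{m-1}{2m}}\Big\}$$

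up to a factor $O(\log^{3/2}T)$.

## 2 A Layer with General Output Curvature

Throughout, $c$, $C$ and $C_0$ denote positive absolute constants. We allow $n=\infty$, with $\mathbb R^\infty=\ell_2$.

### 2.1 Online Framework

Let $\mathcal K=\{\Theta\in\mathbb R^{m\times n}:\|\Theta\|_F\le1\}$. In round $t$, the learner picks $\Theta_t\in\mathcal K$. It then sees an input $a_t\in\mathbb R^m$ with $\|a_t\|\le1$ and an output loss $\ell_t$. It pays $\psi_t(\Theta_t)$, where $\psi_t(\Theta)=\ell_t(\Theta^\top a_t)$.

A *curvature family* is a nonempty set $\mathcal M$ of linear maps from $\mathbb R^n$ into Hilbert spaces, each of operator norm at most 1.

**Assumption 1.** For every $t$ and every $z$ with $\|z\|\le1$, there are $M\in\mathcal M$ and a vector $r$ with $\|r\|\le3$ such that

$$\ell_t(z')\ge\ell_t(z)+\langle r,M(z'-z)\rangle+\tfrac12\|M(z'-z)\|^2\qquad\text{for all }\|z'\|\le1 .$$

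The least-squares losses

$$\ell(z)=\tfrac12\|Mz-y\|^2,\qquad M\in\mathcal M,\quad\|y\|\le2,\tag{1}$$

satisfy the assumption with $r=Mz-y$. On the unit ball they are 1-smooth, 3-Lipschitz and $\frac19$-exp-concave. Our lower bounds use only these losses.

For a given family, we define

$$R_m(T)=\inf_{\text{learner}}\ \sup_{(a_t,\ell_t)_{t\le T}}\ \mathbb E\Big[\sum_{t=1}^T\psi_t(\Theta_t)-\inf_{\Theta\in\mathcal K}\sum_{t=1}^T\psi_t(\Theta)\Big].$$

The learner may be randomized, and the supremum is over sequences that satisfy Assumption 1. Since inputs can be padded with zeros, $R_m(T)$ is nondecreasing in $m$.

### 2.2 Interpretation of the GFIM

Given inputs $a_t$, maps $M_t\in\mathcal M$ and $\lambda>0$, put

$$B_t\Delta=M_t\Delta^\top a_t,\qquad A_t=\lambda I+\sum_{s\le t}B_s^*B_s,\qquad\|\Delta\|_{A_t}^2=\langle\Delta,A_t\Delta\rangle .$$

The *leverage* of round $t$ is

$$h_t=\|B_tA_t^{-1}B_t^*\|=\sup_{\Delta\ne0}\frac{\|B_t\Delta\|^2}{\|\Delta\|_{A_t}^2}.\tag{2}$$

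Let $S_m(\lambda,T)$ be the supremum of $\sum_{t\le T}h_t$ over all such sequences. This quantity determines the regret up to constants.

**Lemma 2.** For every curvature family and every $\lambda\ge2$,

$$\tfrac12\min\{S_m(\lambda,T),\,\lambda/4\}\ \le\ R_m(T)\ \le\ \tfrac\lambda2+\tfrac92S_m(\lambda,T).$$

The upper bound is attained by the iteration

$$\Theta_1=0,\qquad\Theta_{t+1}=\Pi^{A_t}_{\mathcal K}\big(\Theta_t-A_t^{-1}B_t^*r_t\big).\tag{3}$$

Here $(M_t,r_t)$ is given by Assumption 1 at $z=\Theta_t^\top a_t$, and the projection is in the norm $\|\cdot\|_{A_t}$.

The online version of NG+ is a special case. If $g_t$ is the gradient of $\ell_t$, then $G_t=a_tg_t^\top$ and $\|G_t^\top\Delta\|_F=\|g_t\|\,\|\Delta^\top a_t\|$. So the curvature condition of [1, Assumption 4], normalized to $\alpha=1$ and $\|g_t\|\le1$, corresponds to $M_t=\|g_t\|I$. In this *isotropic* case, $A_t$ is left multiplication by $\lambda I+\sum_{s\le t}G_sG_s^\top$.

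Three known bounds follow from Lemma 2:

$$R_m(T)\le3\sqrt T,\qquad R_m(T)\le Cmn\ln(2T),\qquad R_m(T)\le Cm\ln(2T)\ \text{ if isotropic}.\tag{4}$$

The first uses $h_t\le1/\lambda$ and $\lambda=3\sqrt T$. The second uses $h_t\le\ln\det A_t-\ln\det A_{t-1}$ and $\lambda=2$. The third uses the same inequality for the $m\times m$ GFIM. (The bound in [1, Theorem 5] is printed with $n$. Its proof works with the $m\times m$ matrix and gives $m$.)

### 2.3 Comparisons with Related Works

The analyses in [5, 6] give upper bounds for preconditioners of a prescribed structure. Our lower bounds apply to all algorithms.

A lower bound of order $mn\log T$ is easy to obtain by interleaving $n$ scalar regression problems [7]. That family already has regret of order $n\log T$ with one input, so it does not separate $R_m$ from $mR_1$. Raman, Subedi and Tewari [8] prove a $\Theta(\sqrt T)$ rate for Hilbert–Schmidt operators under the isotropic square loss. Their lower bound uses $T$ orthogonal inputs, whereas ours is polynomial with two-dimensional inputs. Chen, Qian, Rakhlin and Zhivotovskiy [9] find a different jump between one and two inputs. It concerns scalar responses and requires unbounded inputs and comparators. We are not aware of an earlier example with bounded data in which $R_m/(mR_1)$ is unbounded, or of an earlier bound on $R_m$ in terms of $R_1$ for general curvature families.

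Several tools are borrowed. The upper half of Lemma 2 is the argument of [2], and the lower half adapts the adversaries for quadratic games in [10]. We use Assouad's method [14]. Covering the inputs by small cells is standard in nonparametric online learning [11], and large packings of the sphere give exponential lower bounds for linear representations in [12]. Our mechanism also has a classical analogue in bearings-only tracking: two bearings locate a fixed target, but a uniformly moving target can be unobservable [13].

## 3 Construction of the Hard Losses

### 3.1 The Curvature Maps

Let $\mathcal X$ be a Euclidean space or $\ell_2$, and let $k\ge1$ be an integer. A *$k$-configuration* consists of countably many *sites* and *labels*.

- Site $i$ has a unit vector $x_i\in\mathcal X$, the projection $P_i=I-x_ix_i^\top$, and a radius $\delta_i>0$. Distinct sites satisfy $\|P_ix_j\|\ge\delta_i+\delta_j$.
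- Each label $p$ is attached to one site, and each site carries at most $k$ labels. We write $x_p,P_p,\delta_p$ for the data of the site of $p$, and set $\epsilon_p=\min\{1,\sqrt k\,\delta_p\}$.

An output $z=(z_q)_q$ has one block $z_q\in\mathcal X$ for each label $q$. The family consists of the maps

$$M_pz=\Big((P_pz_q)_q,\ \ \epsilon_p\langle x_p,z_p\rangle\Big).\tag{5}$$

Thus $M_p$ measures the component orthogonal to $x_p$ in every block. It measures the component along $x_p$ only in block $p$. Clearly $\|M_p\|\le1$.

### 3.2 One Input: Two Sites Control Every Direction

For a unit vector $v$, we have $\|P_iv\|=\|x_ix_i^\top-vv^\top\|$, since both sides equal the sine of the angle between $x_i$ and $v$. The triangle inequality gives

$$\|P_iv\|+\|P_jv\|\ge(\delta_i+\delta_j)\|v\|\qquad(i\ne j,\ v\in\mathcal X).\tag{6}$$

With one input, all rounds evaluate multiples of the same output vector. By (6), once two sites have been seen, the losses are curved in every direction.

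### 3.3 Several Inputs: The Flat Directions Line Up

Suppose that some sites lie in the range of an isometry $J:\mathbb R^m\to\mathcal X$. For a label $p$ at such a site, let $a_p$ be the unit vector with $Ja_p=x_p$. Let $\Delta_p$ be the parameter whose output $\Delta_p^\top a$ equals $Ja$ in block $p$ and zero elsewhere. These parameters are orthogonal, and $\|\Delta_p\|_F^2=m$.

Always present label $q$ together with input $a_q$. Since $P_qx_q=0$,

$$M_q\Delta_p^\top a_q=\big(0,\ \epsilon_p\mathbf 1\{p=q\}\big).\tag{7}$$

The output of $\Delta_p$ turns with the input and stays in the flat subspace of every other label. Each label therefore becomes a separate scalar estimation problem. For $k=1$ and radius $\delta$, there is room for about $\delta^{-(m-1)}$ labels, each with signal strength $\delta$. Balancing $\delta^{-(m-1)}$ against $\delta\sqrt T$ gives the exponent $(m-1)/(2m)$.

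## 4 Theoretical Analysis

### 4.1 Lower Bounds

The first result gives a single family that is easy with one input and hard with any larger number.

**Theorem 3.** For every integer $k\ge1$, there is a curvature family on $\ell_2$ such that

(a) $R_1(T)\le C_0k\ln(2T)$ for all $T\ge1$;

(b) for all $m\ge2$ and $T\ge\max\{k,10^6\}$,

$$R_m(T)\ \ge\ \frac{c\,\Gamma_m(k,T)}{\sqrt{\min\{m,\ln T\}}}.$$

The bound in (b) is forced by i.i.d. well-specified losses of the form (1). It holds even if the learner sees $(a_t,M_t)$ in advance and may predict any vector. For a given pair $(m,T)$, there is a finite family with $n\le\sqrt{T\ln T}$ that satisfies (a) for all horizons and (b) for this pair.

Taking $k=1$ gives $R_1(T)=O(\log T)$, $R_2(T)=\Omega(T^{1/4})$, $R_3(T)=\Omega(T^{1/3})$, and so on. The proof also gives a statistical version: every estimator based on $T$ samples has worst-case expected excess risk at least $1/T$ times the bound in (b).

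If each loss is strongly convex in the output with a fixed constant, the regret is $O(m\log T)$. The next statement shows that this fails when strong convexity holds only for pairs.

**Corollary 4.** Let $T\ge10^6$ and $m=\lceil\ln T\rceil$. There is a finite curvature family with $n\le\sqrt{T\ln T}$ such that

$$\|Mz\|^2+\|M'z\|^2\ge\tfrac1{22}\|z\|^2\qquad\text{for all }z\text{ and all distinct }M,M'\in\mathcal M,$$

and $R_1(T)\le C_0\ln(2T)$, but $R_m(T)\ge c\sqrt{T/\ln T}$.

We next fix the number of outputs. The second input then raises the regret to the order of the vectorized bound in (4).

**Theorem 5.** For every even $n\ge2$, there is a curvature family on $\mathbb R^n$ with $R_1(T)\le C_0\ln(2T)$ for all $T$, and

$$R_m(T)\ge\tfrac1{24}\,mn\ln T\qquad\text{for all }m\ge2\text{ and }T\ge(mn)^{16}.$$

### 4.2 A Matching Upper Bound

No curvature family is substantially worse than these examples.

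**Theorem 6.** Consider any curvature family, with any $n\le\infty$. Let $m\ge2$, $T\ge1$ and $\rho=\max\{1,R_1(T)\}$. Then

$$R_m(T)\le1900\,\Gamma_m(\rho,T),$$

and the iteration (3) attains this bound for a suitable $\lambda$.

**Corollary 7.** Let $m\ge2$, $T\ge10^6$ and $C_0\ln(2T)\le\rho\le T$. The supremum of $R_m(T)$ over all curvature families with $R_1(T)\le\rho$ lies between $c\,\Gamma_m(\rho,T)/\ln^{3/2}T$ and $1900\,\Gamma_m(\rho,T)$.

Note that $\Gamma_m(\rho,T)=\sqrt T$ exactly when $\rho\ge T^{1/(m+1)}$. So, up to logarithms, a one-input guarantee improves on gradient descent for $m$ inputs precisely when it is below $T^{1/(m+1)}$. All proofs are in the Appendix.

## 5 Conclusion

The regret bound of NG+ passes from one input to $m$ inputs at a cost of a factor $m$. We have shown that this depends on the form of its curvature assumption, and does not follow from the outputs being easy to learn. When the output curvature can turn with the input, logarithmic regret can become $T^{(m-1)/(2m)}$, and under Assumption 1 this exponent is the worst possible.

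The examples are designed for the worst case and say nothing against the empirical results of [1]. Three questions remain open: (i) the exact logarithmic factor in Corollary 7, (ii) whether Theorem 6 extends to convex losses that are not described by quadratic minorants, and (iii) the worst case when the Hessians commute, as in regression with masked outputs.

## Appendix A: Proof of Lemma 2

*Upper bound.* Run (3), fix $U\in\mathcal K$, and put $D_t=\Theta_t-U$. Assumption 1 gives

$$\psi_t(\Theta_t)-\psi_t(U)\le\langle B_t^*r_t,D_t\rangle-\tfrac12\|B_tD_t\|^2 .$$

The projection is nonexpansive in $\|\cdot\|_{A_t}$, and $\|r_t\|\le3$. Hence

$$\|D_{t+1}\|_{A_t}^2\le\|D_t\|_{A_t}^2-2\langle B_t^*r_t,D_t\rangle+9h_t .$$

Combining the two inequalities yields

$$2\big(\psi_t(\Theta_t)-\psi_t(U)\big)\le\|D_t\|_{A_{t-1}}^2-\|D_{t+1}\|_{A_t}^2+9h_t .$$

Summing over $t$ and using $\|D_1\|_{A_0}^2\le\lambda$ proves the upper bound.

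*Lower bound.* Fix a sequence $(a_t,M_t)_{t\le T}$ and unit vectors $r_t$. Let $\eta_t=\langle r_t,B_tA_t^{-1}B_t^*r_t\rangle$. Draw independent uniform signs $\sigma_t$, and define $U_0=0$ and

$$y_t=B_tU_{t-1}+\sigma_tr_t,\qquad U_t=U_{t-1}+\sigma_tA_t^{-1}B_t^*r_t .$$

Let $\tau$ be the first $t$ with $\|U_t\|_F\ge\frac12$, or $T$ if there is none. Present $\psi_t(\Theta)=\frac12\|B_t\Theta-y_t\|^2$ for $t\le\tau$. Afterwards use $a_t=0$ and $y_t=0$, which gives zero loss. Each step of $U_t$ has norm at most $1/\lambda\le\frac12$. So $U_\tau\in\mathcal K$, and $\|y_t\|\le\frac32$ in every round.

For $D=\Theta-U_{t-1}$, completing the square gives

$$\|D\|_{A_{t-1}}^2+\|B_tD-\sigma_tr_t\|^2=\|\Theta-U_t\|_{A_t}^2+1-\eta_t .$$

By induction, for $t\le\tau$,

$$\lambda\|\Theta\|_F^2+2\sum_{s\le t}\psi_s(\Theta)=\|\Theta-U_t\|_{A_t}^2+\sum_{s\le t}(1-\eta_s).$$

The event $\{t\le\tau\}$ and the learner's prediction in round $t$ are independent of $\sigma_t$. So the learner's conditional expected loss is at least $\frac12$ in each round $t\le\tau$. Comparing with $\Theta=U_\tau$, twice the expected regret is at least

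$$\mathbb E\Big[\sum_{t\le\tau}\eta_t+\lambda\|U_\tau\|_F^2\Big]\ge\min\Big\{\sum_{t\le T}\eta_t,\ \frac\lambda4\Big\}.$$

The random losses do not depend on the learner's actions, so some fixed realization forces at least this regret. Taking the supremum over the $r_t$ and over the sequence completes the proof. ∎

## Appendix B: Proof of Theorem 3

We need two lemmas, one for each part of the theorem.

**Lemma 8.** For every $k$-configuration, the family (5) satisfies

$$S_1(\lambda,T)\le3\ln(1+T/\lambda)+4k\big(1+\log_2(1+2T/\lambda)\big).$$

In particular, $R_1(T)\le C_0k\ln(2T)$ for an absolute constant $C_0\ge1$.

*Proof.* Let round $t$ have label $p_t$ and scalar input $a_t$. Put

$$w_t=a_t^2,\qquad W_t=\sum_{s\le t}w_s,\qquad N_p(t)=\sum_{s\le t,\ p_s=p}w_s,\qquad C_t=\lambda I+\sum_{s\le t}w_sP_{p_s}.$$

The operator $C_t$ on $\mathcal X$ equals $(\lambda+W_t)I$ minus a positive semidefinite operator of finite rank and trace $W_t$. Let $\mu_t$ be its smallest eigenvalue and $v_t$ a corresponding unit eigenvector. The second eigenvalue of the subtracted operator is at most $W_t/2$, so

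$$C_t^{-1}\preceq\frac{v_tv_t^\top}{\mu_t}+\frac{2I}{\lambda+W_t}.\tag{8}$$

By (5),

$$\|z\|_{A_t}^2=\sum_q\Big(\langle z_q,C_tz_q\rangle+\epsilon_q^2N_q(t)\langle x_q,z_q\rangle^2\Big).$$

We bound the two components of $\|B_tz\|^2$ separately in (2). For the second, we use $\langle z_q,C_tz_q\rangle\ge\mu_t\langle x_q,z_q\rangle^2$. This gives

$$h_t\le w_t\|P_{p_t}C_t^{-1}P_{p_t}\|+\frac{w_t\epsilon_{p_t}^2}{d_t},\qquad d_t=\mu_t+\epsilon_{p_t}^2N_{p_t}(t).\tag{9}$$

*First term.* We have

$$\mu_t=\langle v_t,C_{t-1}v_t\rangle+w_t\|P_{p_t}v_t\|^2\ge\mu_{t-1}+w_t\|P_{p_t}v_t\|^2 .$$

By (8), the first term of (9) is at most

$$\frac{\mu_t-\mu_{t-1}}{\mu_t}+\frac{2w_t}{\lambda+W_t}.$$

Since $\mu_0=\lambda$ and $\mu_T\le\lambda+T$, these terms sum to at most $3\ln(1+T/\lambda)$.

*Second term.* We have $\lambda\le d_t\le\lambda+2T$. Hence the rounds split into at most $1+\log_2(1+2T/\lambda)$ classes of the form $E=\{t:b\le d_t<2b\}$. Fix a nonempty class and let $t^*$ be its last round. By (6), at most one site $i$ has $\|P_iv_{t^*}\|<\delta_i$. Call this site exceptional.

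The rounds of $E$ at the other sites satisfy

$$\sum w_t\epsilon_{p_t}^2\le k\sum w_t\delta_{p_t}^2\le k\sum_{t\le t^*}w_t\|P_{p_t}v_{t^*}\|^2\le k\mu_{t^*}<2kb .$$

The exceptional site carries at most $k$ labels. For such a label $p$, let $t$ be its last round in $E$. The rounds of $E$ with label $p$ contribute at most $\epsilon_p^2N_p(t)\le d_t<2b$ to $\sum w_t\epsilon_{p_t}^2$.

Altogether $\sum_{t\in E}w_t\epsilon_{p_t}^2\le4kb$. Since $d_t\ge b$ on $E$, the class contributes at most $4k$ to the sum of the second terms. This proves the bound on $S_1$. The bound on $R_1$ follows from Lemma 2 with $\lambda=2$. ∎

**Lemma 9.** Suppose that a configuration has $L\ge1$ labels with $\epsilon_p=\epsilon$ whose sites lie in an $m$-dimensional subspace, and that $L\le\epsilon\sqrt{T/m}$. Then there is a finite set of well-specified distributions on which every predictor based on at most $T$ samples has average expected excess risk at least $L/(128T)$. Consequently, $R_m(T)\ge L/128$.

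*Proof.* Use $a_p$ and $\Delta_p$ from Section 3.3 for these $L$ labels. Let $\beta=\frac14\sqrt{L/T}\le\frac14$. For $u\in\{\pm1\}^L$, set

$$\Theta_u=\frac\beta\epsilon\sum_pu_p\Delta_p .$$

Then $\|\Theta_u\|_F^2=L^2m/(16T\epsilon^2)\le1$.

To draw a sample, choose $p$ uniformly, use the input $a_p$ and the map $M_p$, and set $y=(0,\sigma)$. Here $\sigma\in\{\pm1\}$ has mean $\beta u_p$. By (7), $\mathbb E[y\mid p]=M_p\Theta_u^\top a_p$, so the model is well specified.

Let $\hat y_p$ be the last coordinate of the prediction of $y$ that the learner would make for label $p$. Its excess risk over $\Theta_u$ is at least

$$\frac1{2L}\sum_p\mathbb E(\hat y_p-\beta u_p)^2 .$$

Flipping one sign $u_p$ changes the law of at most $T$ samples by Kullback–Leibler divergence at most

$$\frac TL\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac TL\cdot\frac83\beta^2=\frac16 .$$

By Pinsker's inequality, the total variation distance is less than $\frac12$. For uniformly random $u$, it follows that $\Pr(u_p\hat y_p\le0)\ge\frac14$. Hence $\mathbb E(\hat y_p-\beta u_p)^2\ge\beta^2/4$, and the excess risk is at least $\beta^2/8=L/(128T)$. Summing over the $T$ rounds gives the regret bound. ∎

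*Proof of Theorem 3.* We first build the sites for one pair $(m,T)$ with $m\ge2$ and $T\ge k$. Set

$$\delta=\tfrac14(k/T)^{1/(2m)}\le\tfrac14 .$$

Take a maximal set of points $\xi_i$ in the unit ball of $\mathbb R^{m-1}$ with pairwise distances at least $4\delta$. By a volume comparison, their number $N$ satisfies

$$N\ge(4\delta)^{-(m-1)}=(T/k)^{(m-1)/(2m)} .$$

Let $x_i=(1,\xi_i)/\sqrt{1+\|\xi_i\|^2}$. Lagrange's identity gives

$$\|P_ix_j\|^2\ge\frac{\|\xi_i-\xi_j\|^2}{(1+\|\xi_i\|^2)(1+\|\xi_j\|^2)}\ge4\delta^2 .$$

So these vectors are valid sites of radius $\delta$. Attach $k$ labels to each of them.

Now place the sites for different pairs $(m,T)$ in mutually orthogonal subspaces of $\mathcal X=\ell_2$. Sites from different pairs have $\|P_ix_j\|=1$, so the union is a $k$-configuration. Part (a) is Lemma 8.

For part (b), let $m'=\min\{m,\lceil\ln T\rceil\}$ and $\Gamma=\Gamma_{m'}(k,T)$. If $m'<m$, then $T^{-1/(2m')}\ge e^{-1/2}$, and so $\Gamma\ge e^{-1/2}\sqrt T$. In every case,

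$$\Gamma\ge e^{-1/2}\,\Gamma_m(k,T).$$

The sites of the pair $(m',T)$ carry $kN\ge\Gamma$ labels. Their common value $\epsilon$ satisfies

$$\epsilon\sqrt T=\min\Big\{\sqrt T,\ \tfrac14k(T/k)^{(m'-1)/(2m')}\Big\}\ge\Gamma/4 .$$

For $T\ge10^6$, we have $\Gamma\ge T^{1/4}\ge4\sqrt{1+\ln T}\ge4\sqrt{m'}$. Thus $L=\lfloor\Gamma/(4\sqrt{m'})\rfloor$ is at least 1 and satisfies the hypotheses of Lemma 9 with $m'$ inputs. We obtain

$$R_m(T)\ge R_{m'}(T)\ge\frac L{128}\ge\frac{\Gamma}{1024\sqrt{m'}},$$

which proves (b). Lemma 9 allows arbitrary predictions that depend on the current label, so the claim about more powerful learners also follows.

For the finite family, keep only these $L$ labels and take $\mathcal X=\mathbb R^{m'}$. Both lemmas still apply, and $n=m'L\le\frac14\sqrt{m'T}\le\sqrt{T\ln T}$. ∎

## Appendix C: Proof of Corollary 4

Take the finite family from Appendix B with $k=1$ and $m=\lceil\ln T\rceil$. Its sites have radius $\delta\ge\frac14e^{-1/2}$, and distinct labels have distinct sites. Applying (6) to every block gives, for $p\ne q$,

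$$\|M_pz\|^2+\|M_qz\|^2\ge2\delta^2\|z\|^2\ge\frac{\|z\|^2}{8e}\ge\frac{\|z\|^2}{22}.$$

Since $\Gamma_m(1,T)\ge e^{-1/2}\sqrt T$, the regret bounds follow from Theorem 3. ∎

## Appendix D: Proof of Theorem 5

Take $\mathcal X=\mathbb R^2$, $k=1$, and the sites

$$x_i=\big(\cos(\pi i/n),\ \sin(\pi i/n)\big),\qquad i=1,\dots,n/2,$$

each with one label. Their pairwise angles lie in $[\pi/n,\pi/2]$, so $\|P_ix_j\|\ge2/n$. We may therefore take $\delta_i=\epsilon_i=1/n$. The output dimension is $n$, and Lemma 8 gives the bound on $R_1$.

Let $J_\nu:\mathbb R^m\to\mathbb R^2$, for $\nu=1,\dots,\lfloor m/2\rfloor$, select disjoint pairs of coordinates. Put $a_{\nu i}=J_\nu^\top x_i$. Let $\Delta_{\nu i}^\top a$ equal $J_\nu a$ in block $i$ and zero elsewhere, so that $\|\Delta_{\nu i}\|_F^2=2$. As in (7),

$$M_j\Delta_{\nu i}^\top a_{\nu'j}=\big(0,\ n^{-1}\mathbf 1\{(\nu,i)=(\nu',j)\}\big).$$

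The number $L$ of pairs $(\nu,i)$ satisfies $mn/6\le L\le mn/4$. Present each $(a_{\nu i},M_i)$ exactly $\tau=\lfloor T/L\rfloor$ times. Testing (2) with $\Delta_{\nu i}$ shows that the $s$-th presentation has leverage at least $1/(2\lambda n^2+s)$. With $\lambda=mn\ln T$, we obtain

$$S_m(\lambda,T)\ge L\ln\frac{2\lambda n^2+\tau+1}{2\lambda n^2+1}\ge L\ln\frac{T}{3\lambda n^2L}.$$

Since $T\ge(mn)^{16}\ge4^{16}$, we have $3\lambda n^2L\le(mn)^4\ln T\le\sqrt T$. Hence $S_m(\lambda,T)\ge\frac1{12}mn\ln T$. The quantity $\lambda/4$ is also at least this large, so Lemma 2 gives $R_m(T)\ge\frac1{24}mn\ln T$. ∎

## Appendix E: Proofs of Theorem 6 and Corollary 7

The main step compares leverages with $m$ inputs to leverages with one input. The comparison is made on groups of rounds whose inputs are nearly parallel. Each group is short enough for the regularizer to absorb the error.

**Lemma 10.** For every curvature family, $m\ge2$, $\lambda\ge2$ and $0<\theta\le1$,

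$$S_m(\lambda,T)\le4\Big(\big(12/\theta\big)^{m-1}+\frac{4T\theta^2}\lambda\Big)S_1(\lambda,T)+\frac{2T\theta^2}\lambda .$$

*Proof.* Take a maximal $\theta$-separated subset of the unit sphere of $\mathbb R^m$. It is a $\theta$-net. Comparing volumes with a spherical shell bounds its size $Q$:

$$Q\le\frac{(1+\theta/2)^m-(1-\theta/2)^m}{(\theta/2)^m}\le2m(1+2/\theta)^{m-1}\le(12/\theta)^{m-1}.$$

The last step uses $2m\le4^{m-1}$.

Fix a sequence $(a_t,M_t)$ and put $\beta_t=\|a_t\|$. Assign each round to a net point $v$ with $\|a_t-\beta_tv\|\le\theta$. Let $\tau=\lfloor\lambda/(2\theta^2)\rfloor$, so that $\tau\ge\lambda/(4\theta^2)$. Split the rounds of each net point into groups of at most $\tau$ rounds, with at most one incomplete group per point. There are at most $Q+4T\theta^2/\lambda$ groups.

Fix a group $E$ with net point $v$. Let $h_t'$, for $t\in E$, be the leverages of the one-input sequence $(\beta_s,M_s)_{s\in E}$ with the same $\lambda$. Then $\sum_{t\in E}h_t'\le S_1(\lambda,T)$.

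Given $\Delta$, put $b=\Delta^\top v$. We have $\|b\|\le\|\Delta\|_F$ and

$$\|B_s\Delta-\beta_sM_sb\|\le\theta\|\Delta\|_F\qquad(s\in E).$$

Since $2\tau\theta^2\le\lambda$, it follows that for $t\in E$,

$$\lambda\|b\|^2+\sum_{s\in E,\ s\le t}\|\beta_sM_sb\|^2\le(\lambda+2\tau\theta^2)\|\Delta\|_F^2+2\sum_{s\le t}\|B_s\Delta\|^2\le2\|\Delta\|_{A_t}^2 .$$

By the definition of $h_t'$, this implies $\|\beta_tM_tb\|^2\le2h_t'\|\Delta\|_{A_t}^2$. Therefore

$$\|B_t\Delta\|^2\le2\|\beta_tM_tb\|^2+2\theta^2\|\Delta\|_F^2\le\Big(4h_t'+\frac{2\theta^2}\lambda\Big)\|\Delta\|_{A_t}^2 .$$

So $h_t\le4h_t'+2\theta^2/\lambda$. Summing over all rounds proves the lemma. ∎

*Proof of Theorem 6.* Put

$$\gamma=\rho\,(T/\rho)^{(m-1)/(2m)},\qquad\theta=12(\rho/T)^{1/(2m)},$$

so that $12\gamma=\theta\sqrt{\rho T}$. Since $R_m(T)\le3\sqrt T$ by (4), it suffices to show $R_m(T)\le1900\gamma$.

If $\theta>1$, then $\gamma>\sqrt T/12$, and so $R_m(T)\le3\sqrt T\le36\gamma$.

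If $\theta\le1$, then $\rho\le T$ and $\gamma\ge\rho$. Choose $\lambda=12\gamma\ge12$. Then $R_1(T)\le\rho<\lambda/8$, so the lower bound in Lemma 2 forces $S_1(\lambda,T)\le2\rho$. Moreover,

$$(12/\theta)^{m-1}=\gamma/\rho,\qquad T\theta^2/\lambda=12\gamma/\rho .$$

Lemma 10 now gives

$$S_m(\lambda,T)\le4\cdot\frac{49\gamma}\rho\cdot2\rho+\frac{24\gamma}\rho\le416\gamma .$$

By the upper bound in Lemma 2, the iteration (3) has regret at most $6\gamma+\frac92\cdot416\gamma\le1900\gamma$. ∎

*Proof of Corollary 7.* The upper bound follows from Theorem 6, because $\Gamma_m$ is nondecreasing in $\rho$.

For the lower bound, apply Theorem 3 with $k=\lfloor\rho/(C_0\ln(2T))\rfloor$. Then $1\le k\le T$ and $R_1(T)\le\rho$. The exponent of $\rho$ in $\Gamma_m(\rho,T)$ is at most 1, so

$$\Gamma_m(k,T)\ge\frac k\rho\,\Gamma_m(\rho,T)\ge\frac{\Gamma_m(\rho,T)}{2C_0\ln(2T)}.$$

Part (b) of Theorem 3 loses at most a further factor of order $\sqrt{\ln T}$, which gives the claim. ∎
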